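\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\per}{\mathrm{per}}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Fourier Mode Counts for Singular Kernel Integrals\\ on Variable Geometries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Point cloud neural operators approximate a singular boundary integral operator in dimension $d$ by a Fourier layer, shared across geometries, and a local correction. Han, Huang, Wang, Zhang, and Zhou proved that the modes $\|k\|_\infty\le p$ give the error $O(p^{-2\gamma(q+d)/(q+d+2)})$ for every $\gamma<1$, assuming a local approximation of order $q$ for the short-range part. We remove this assumption and determine the optimal rates. For their class of kernels, the best worst-case error with the same modes is of order $p^{-2}\log p$. Our main result is that, for kernels smooth away from the origin, the number of modes is governed by the dimension of the surface. One set of $K$ frequencies serves all boundaries of a given Lipschitz character with error $O((\log K/K)^{(2+a)/(d-1)})$, where $a=1$ for single layer and $a=0$ for double layer potentials. The construction aliases each scale of the kernel into a cone that the boundary avoids, and a pointwise gate selects the cone. We prove that the exponent cannot be improved even on a single geometry, that the logarithm is necessary on the torus, and that without the gate the best rate is $K^{-(2+a)/d}$.
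\end{abstract}

\section{Introduction}

This paper asks how many Fourier modes a neural layer needs in order to represent a boundary integral operator on all geometries at once. The operators have the form
\begin{equation}\label{eq:K}
(\calK f)(x)=\int_\Gamma\kappa(x-y)f(y)\dd S_y,\qquad x\in\Gamma=\partial\Omega,
\end{equation}
where $\kappa$ is singular at the origin and $\Gamma$ changes from one evaluation to the next. The multiscale point cloud neural operator (M-PCNO) of Han, Huang, Wang, Zhang, and Zhou \cite{HHWZZ} replaces $\kappa$ by a trigonometric polynomial and corrects the result with the value and gradient of $f$ at $x$. Its Fourier sums are evaluated directly, so $K$ modes on $N$ points cost $O(KN)$ operations per channel.

The main theorem of \cite{HHWZZ} treats $C^2$ kernels with a singularity of size at most $|z|^{1-d}$, Lipschitz boundaries, and inputs in $W^{2,\infty}$. It assumes that the short-range operator on a ball of radius $\epsilon$ has a local approximation with error $O(\epsilon^{d+q})$. With the $K=(2p+1)^d$ modes $\|k\|_\infty\le p$, it gives the error
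\begin{equation}\label{eq:old}
O\bigl(p^{-2\gamma(q+d)/(q+d+2)}\bigr),\qquad 0<\gamma<1.
\end{equation}

As an example, consider potential flow past a body in $\R^3$, where the surface velocity is an integral against the gradient of the Laplace kernel. With the value $q=0$ adopted in \cite{HHWZZ}, the bound \eqref{eq:old} asks for more than $\eta^{-5/2}$ modes to reach a tolerance $\eta$. We show that a single convolution kernel needs the order of $\eta^{-3/2}$ modes. This is the number required to resolve a volume, although the data live on a surface. If each target point may choose among a fixed finite list of kernels, then $O(\eta^{-1}\log(1/\eta))$ modes suffice in total.

The reason is geometric. The part of $\kappa$ at scale $\rho$ is concentrated in a ball of radius $\rho$. Keeping a fraction of about $\rho$ of its frequencies, on a sublattice, creates false copies of this ball along a line. Near each of its points, a Lipschitz boundary avoids a double cone. If the line is the axis of that cone, the nearby copies miss the boundary. A window of logarithmic degree removes the distant copies.

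\subsection{Contributions}
\begin{enumerate}
\item Under the hypotheses of \cite{HHWZZ}, without local approximability, we improve \eqref{eq:old} to $O(p^{-2}\log p)$ with the same modes, and to $O(K^{-2/d})$ with $K$ sparse modes and a gate.
\item For smoother kernels, including the Laplace and Stokes layer potentials, we prove the rate $(\log K/K)^{(2+a)/(d-1)}$. The frequencies and their coefficients do not depend on the geometry. On $C^{1,1}$ boundaries there are $d$ channels, and the gate picks the largest component of the normal.
\item We prove matching lower bounds for these rates, and we show that the gate is necessary for the gain in dimension.
\end{enumerate}

\subsection{Preliminaries and Literature Review}

\subsubsection{Neural Operator Approaches}
Fourier layers were introduced in \cite{FNO} and are used on point clouds in \cite{PCNO,HHWZZ}. The closest work is \cite{HHWZZ}, from which we take the Fourier-plus-local ansatz and the use of residual moments as local coefficients. Other approximation results for variable shapes rely on a parametrization. Harbrecht and Schwab \cite{HS} derive expression rates from shape holomorphy on homeomorphic geometries. Choi, Han, and Lim \cite{CHL} obtain optimal truncation rates for the Neumann--Poincar\'e operator of planar curves pulled back to a circle. Our layers use no parametrization and allow changes of topology.

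\subsubsection{Classical Fast Kernel Summation Methods}
Kernel splitting goes back to Ewald \cite{Ewald}. Its combination with local asymptotics \cite{GS} has been carried to high order by Fryklund, Greengard, Jiang, and Potter \cite{FGJP}, and prolate windows improve on the Gaussian splitting \cite{BTK}. These schemes use a full $d$-dimensional grid of frequencies. Our bound for box truncation is in their spirit, and its new features are the low regularity and the matching lower bound. Multipole methods \cite{GR}, planar equivalent sources \cite{BK}, and sparse Fourier quadratures \cite{AA} also reduce the cost of surface integrals. We claim no advantage over these as summation algorithms. For smooth kernels on a fixed algebraic variety, Altschuler and Parrilo \cite{AP} bound the rank in terms of the intrinsic dimension.

Aliasing and flat windows are standard tools of sparse Fourier transforms \cite{HIKP}. To our knowledge, their combination with the cone condition is new. The rate $K^{-r/d}$ for $K$-term trigonometric approximation of $C^r$ functions is classical \cite{DT}, and our version of its lower bound counts sign patterns, as in Warren's method \cite{Warren}.

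\subsection{Organization}
Section~\ref{sec:upper} states the approximation theorem and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:layer} describes the resulting layer, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Approximation of Singular Kernel Integral Operators}\label{sec:upper}

Let $B=[0,\frac12]^d$ and $B_2=[-\frac12,\frac12]^d$. In \cite{HHWZZ} the geometries lie in $B$ and the kernel is periodic on $B_2$. We allow any Lipschitz boundary in $\T^d=\R^d/\Z^d$, which includes that case. Differences $x-y$ are represented in $B_2$, and $B_\epsilon(x)$ denotes a ball. All kernels and trigonometric polynomials are real, with frequencies in $\Z^d$.

On a Lipschitz surface, membership in $W^{2,\infty}(\Gamma)$ is understood through first-order jets. All we use is that $f$ comes with a field $Df:\Gamma\to\R^d$ such that
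\begin{equation}\label{eq:jet}
|f(x)|\le\|f\|,\qquad |f(y)-f(x)-Df(x)\cdot(y-x)|\le\|f\|\,|x-y|^2\quad\text{for }|x-y|\le\tfrac14,
\end{equation}
where $\|f\|$ is the least such constant. For the restriction of a function in $W^{2,\infty}(\T^d)$, take $Df$ to be its gradient. On a $C^{1,1}$ surface one may take the tangential gradient, since the normal component of $y-x$ is $O(|x-y|^2)$.

A \emph{layer} is an operator of the form
\begin{equation}\label{eq:layer}
(\widehat\calK f)(x)=\int_\Gamma T_x(x-y)f(y)\dd S_y+M_0(x)f(x)+M_1(x)\cdot Df(x),
\end{equation}
where $T_x$ is a trigonometric polynomial. It is \emph{ungated} if $T_x=T$ for all $x$ and $\Gamma$. It is \emph{gated} if $T_x=T^{v(x)}$, where $\{T^v\}_{v\in V}$ is a finite list independent of $\Gamma$, and $v(x)$ is determined by $\Gamma$ near $x$. For $0<\epsilon\le\frac14$ we use the residual moments
\begin{equation}\label{eq:moments}
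\begin{aligned}
M_0(x)&=\int_{\Gamma\cap B_\epsilon(x)}(\kappa-T_x)(x-y)\dd S_y,\\
M_1(x)&=\int_{\Gamma\cap B_\epsilon(x)}(\kappa-T_x)(x-y)\,(y-x)\dd S_y.
\end{aligned}
\end{equation}
If $\kappa$ is not integrable on $\Gamma$, then $\calK f(x)$ and $M_0(x)$ are principal values. In that case we consider the points $x$ at which the principal value $\calK1(x)$ exists.

\begin{theorem}\label{thm:upper}
Let $d,r\ge2$ be integers, let $0\le a\le1$, and put $\nu=r\frac{d-1}{d}-a$. Assume the following.
\begin{enumerate}[label=\textnormal{(A\arabic*)},leftmargin=*]
\item \textbf{Kernel regularity.} We have $\kappa\in C^r(\T^d\setminus\{0\})$, and $|\nabla^j\kappa(z)|\le C_\kappa|z|^{a+1-d-j}$ for $1\le j\le r$ and $z\in B_2\setminus\{0\}$.
\item \textbf{Geometric regularity.} The boundary $\Gamma$ has Lipschitz character $(C_L,\tau)$ with $\tau\le\frac18$. That is, each set $\Gamma\cap B_\tau(x)$ with $x\in\Gamma$ lies in a rotated graph of a $C_L$-Lipschitz function.
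\item \textbf{Input regularity.} The input $f$ satisfies \eqref{eq:jet}.
\end{enumerate}
Let $\calE$ be the supremum of $|\calK f(x)-\widehat\calK f(x)|$ over all such $\Gamma$, all $\|f\|\le1$, and all $x$. Then there are layers \eqref{eq:layer}, with coefficients \eqref{eq:moments}, that satisfy the following bounds.
\begin{enumerate}[label=\textnormal{(P\arabic*)},leftmargin=*]
\item \textbf{Box truncation.} For each $p\ge2$, an ungated layer with frequencies $\|k\|_\infty\le p$ has
\[
\calE\le C\bigl(\ell_p\,p^{-\min\{r,2+a\}}+p^{-r}\epsilon^{a-r}\bigr),
\]
where $\ell_p=\log p$ if $r=2+a$, and $\ell_p=1$ otherwise.
\item \textbf{Sparse modes for rough kernels.} Let $\nu<2$ and $\mu>\nu$. For each $K\ge K_0$, a gated layer with at most $K$ modes has
\[
\calE\le CK^{-r/d}\epsilon^{-\mu}.
\]
\item \textbf{Sparse modes for smooth kernels.} Let $\nu>2$ and $0<\gamma<1-2/\nu$. For each $K\ge K_0$, a gated layer with at most $K$ modes has
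\[
\calE\le C\Bigl(\frac{\log K}{K}\Bigr)^{\frac{2+a}{d-1}}\qquad\text{whenever}\quad\epsilon\ge\Bigl(\frac{\log K}{K}\Bigr)^{\frac{\gamma}{d-1}}.
\]
\end{enumerate}
In \textnormal{(P2)} and \textnormal{(P3)}, $K$ bounds the total number of nonzero Fourier coefficients of all the $T^v$. The set $V$ depends only on $d$ and $C_L$, and $v(x)$ depends only on $(\Gamma-x)\cap B_\tau(0)$. The constants $C$ and $K_0$ depend only on $d,r,a,C_\kappa,C_L,\tau$, and on $\mu$ or $\gamma$.
\end{theorem}

\begin{remark}[Comparison of rates]
The hypotheses of \cite{HHWZZ} correspond to $r=2$ and $a=0$. Then (P1) reads
\[
\calE\le Cp^{-2}(\log p+\epsilon^{-2}).
\]
For large $p$, the radius $\epsilon=(\log p)^{-1/2}$ gives $O(p^{-2}\log p)$, whereas the exponent in \eqref{eq:old} is below $2$ for every $q$. The gain does not come only from a larger radius. At the radius $\epsilon=p^{-2\gamma/(q+d+2)}$ used in \cite{HHWZZ}, the bound \eqref{eq:old} equals $p^{-2\gamma}\epsilon^{-2}$. At the same radius, (P1) gives $p^{-2}\epsilon^{-2}$, and (P2) with $K\asymp p^d$ gives $p^{-2}\epsilon^{-\mu}$ for any $\mu>2-2/d$. For fixed $\epsilon$, (P2) gives $K^{-2/d}$ with no logarithm.
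\end{remark}

\begin{remark}[Kernels covered]\label{rem:kernels}
After smooth periodic continuation, the Laplace single layer kernel and the Stokeslet satisfy (A1) with $a=1$ for every $r$. This includes $d=2$, since no bound is imposed for $j=0$. The derivatives of the Laplace kernel satisfy (A1) with $a=0$ for every $r$. The proof is unchanged if $\mathrm dS_y$ is multiplied by a bounded function in \eqref{eq:K}, \eqref{eq:layer}, and \eqref{eq:moments}. Factors $n_x$ and $n_y$ are therefore allowed, and (P3) covers all the layer potentials tabulated in \cite{HHWZZ}, with any $\gamma<1$. For these kernels the radius of the local correction shrinks algebraically with $K$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

The lower bounds hold for a wider class of approximations. A \emph{$K$-mode layer} is any operator \eqref{eq:layer} in which $T_x$ has at most $K$ frequencies and depends only on $x$ and $\Gamma\cap B_{1/8}(x)$. The frequencies may vary from point to point, their coefficients may be arbitrarily large, and $M_0,M_1$ may depend on all of $\Gamma$ in any way.

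Let $G$ be the fundamental solution of $-\Delta$ in $\R^d$. A \emph{Laplace kernel} is a function in $C^\infty(\T^d\setminus\{0\})$ that agrees near the origin with $G$, in which case $a=1$, or with $\partial_1G$, in which case $a=0$.

\begin{theorem}\label{thm:lower}
Let $C_L$ be large enough and $\tau$ small enough, depending only on $d$. For all large $K$ and $p$, the following hold with $c>0$ independent of $K$, $p$, and the layer.
\begin{enumerate}[label=\textnormal{(L\arabic*)},leftmargin=*]
\item \textbf{The exponent is optimal on one geometry.} Let $\kappa$ be a Laplace kernel and $\Gamma=\partial B$. If the integral in \eqref{eq:layer} is replaced by any linear operator of rank at most $K$, the worst-case error on $\Gamma$ is at least $cK^{-(2+a)/(d-1)}$.
\item \textbf{The logarithm is necessary.} For a Laplace kernel, every $K$-mode layer has
\[
\calE\ge c\,(\log K/K)^{(2+a)/(d-1)}.
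\]
\item \textbf{The gate is necessary.} For a Laplace kernel, every ungated $K$-mode layer has $\calE\ge cK^{-(2+a)/d}$.
\item \textbf{Rough kernels.} For each $r$, $a$, and $K$, there is a kernel satisfying \textnormal{(A1)} with $C_\kappa=1$ for which every $K$-mode layer has $\calE\ge cK^{-r/d}$.
\item \textbf{Box truncation.} For each $p$, there is a kernel satisfying \textnormal{(A1)} with $r=2$, $a=0$, and $C_\kappa=1$ for which every ungated layer with frequencies $\|k\|_\infty\le p$ has $\calE\ge cp^{-2}\log p$.
\end{enumerate}
Except for \textnormal{(L2)}, these bounds already hold when $\calE$ is taken over geometries contained in $B$.
\end{theorem}

\begin{remark}[Interpretation]
The Fourier part of a gated layer with $K$ modes has rank at most $K$. By (L1), sharing it across all Lipschitz geometries costs at most a power of $\log K$, compared with a rank-$K$ operator tailored to $\partial B$. The test geometries in (L2) are periodic slabs. For geometries confined to $B$, we do not know whether the logarithm can be removed.
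\end{remark}

\section{Neural Layers for Kernel Integrals}\label{sec:layer}

The Fourier part of the gated layer is
\[
\sum_{v\in V}\mathbf 1_{\{v(x)=v\}}\sum_{k}\widehat{T^v}(k)\,e^{2\pi ik\cdot x}\int_\Gamma e^{-2\pi ik\cdot y}f(y)\dd S_y.
\]
On $N$ points it costs $O(KN)$ operations, the same as a box of $K$ modes in the M-PCNO. Table~\ref{tab:rates} compares the errors at this common cost.

The proof requires only that $x-\Gamma$ avoid the cone
\begin{equation}\label{eq:cone}
\calC_v=\{z\in B_2:\ |z|<\tau,\ \dist(z,\R v)<\theta|z|\}
\end{equation}
with axis $v=v(x)$, for a fixed $\theta>0$. Suppose that $\Gamma$ is $C^{1,1}$ with reach at least $R$, so that $|n_x\cdot z|\le|z|^2/(2R)$ for $z\in x-\Gamma$ \cite[Theorem 4.18]{Federer}. Choose $i$ to maximize $|n_x\cdot e_i|$, and put $\theta=1/(4\sqrt d)$. If $\dist(z,\R e_i)<\theta|z|$, then
\[
|n_x\cdot z|\ge\bigl(\sqrt{1-\theta^2}/\sqrt d-\theta\bigr)|z|\ge|z|/(2\sqrt d),
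\]
which forces $|z|\ge R/\sqrt d$. So for $\tau\le R/\sqrt d$ we may take $V=\{e_1,\dots,e_d\}$ and $v(x)=e_i$. The M-PCNO already mixes its Fourier channels with weights affine in $n_x$. The gate replaces those weights by piecewise constant ones.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Potential & \cite{HHWZZ} with $q=0$ & Ungated, (P1) and (L3) & Gated, (P3) and (L2)\\
\midrule
2D, $a=0$ & $K^{-\gamma/2}$ & $K^{-1}$ & $(\log K/K)^{2}$\\
2D, $a=1$ & $K^{-\gamma/2}$ & $K^{-3/2}$ & $(\log K/K)^{3}$\\
3D, $a=0$ & $K^{-2\gamma/5}$ & $K^{-2/3}$ & $\log K/K$\\
3D, $a=1$ & $K^{-2\gamma/5}$ & $K^{-1}$ & $(\log K/K)^{3/2}$\\
\bottomrule
\end{tabular}
\caption{Errors with $K$ modes for the kernels of Remark~\ref{rem:kernels}, where $\gamma<1$. The last two columns are sharp for Laplace kernels.}
\label{tab:rates}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We have determined the optimal number of Fourier modes for Fourier-plus-local approximation of singular boundary integrals. A single convolution kernel pays for the ambient dimension. For smooth kernels, a finite gate reduces this to the dimension of the surface at the price of one logarithm. As in \cite{HHWZZ}, the results concern what the ansatz can represent. We do not analyze quadrature, training, or the approximation of the moments \eqref{eq:moments} by a network. It would be useful to know how much of the gain survives when the gate must be affine in the normals.

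\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix a radial $\varphi\in C_c^\infty(B_1(0))$ with $0\le\varphi\le1$ and $\varphi=1$ on $B_{1/2}(0)$. Put $Q=d+r+1$ and $\rho_j=2^{-j}$.

\begin{proof}
\emph{Reduction to a kernel estimate.} Let $\|f\|\le1$ and $E=\kappa-T_x$. By \eqref{eq:moments}, the error at $x$ equals
\[
\int_{\Gamma\cap B_\epsilon(x)}E(x-y)\bigl[f(y)-f(x)-Df(x)\cdot(y-x)\bigr]\dd S_y+\int_{\Gamma\setminus B_\epsilon(x)}E(x-y)f(y)\dd S_y.
\]
Hence
\begin{equation}\label{eq:reduce}
|\calK f(x)-\widehat\calK f(x)|\le\int_\Gamma(|E|\,\omega)(x-y)\dd S_y,\qquad \omega(z)=|z|^2+\min\{1,(|z|/\epsilon)^{r+1}\}.
\end{equation}
By (A2) and a covering of the torus, $|\Gamma\cap B_\rho(x)|\le C\rho^{d-1}$ for all $\rho>0$. Summing over dyadic annuli gives $\int_\Gamma(1+|x-y|/\rho)^{-d}\dd S_y\le C\rho^{d-1}$. Since $Q-d=r+1\ge2$, it follows that
\begin{equation}\label{eq:weight}
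\int_\Gamma\frac{\omega(x-y)}{(1+|x-y|/\rho)^{Q}}\dd S_y\le C\rho^{d-1}\bigl(\rho^2+\min\{1,(\rho/\epsilon)^{r+1}\}\bigr).
\end{equation}

\emph{The gate.} Let $\theta=\frac12(1+C_L^2)^{-1/2}$. Choose a finite set $V\subset\Z^d$ of primitive vectors whose directions are $\theta$-dense in the unit sphere. If $e$ is the vertical direction of the graph in (A2), then $\dist(x-y,\R e)\ge2\theta|x-y|$ for $y\in\Gamma\cap B_\tau(x)$. If $v\in V$ has direction within $\theta$ of $e$, then $\dist(x-y,\R v)\ge\theta|x-y|$ for the same $y$. Thus $x-\Gamma$ avoids the cone \eqref{eq:cone} for at least one $v\in V$. Order $V$, and let $v(x)$ be the first such vector.

\emph{Dyadic decomposition.} For $j\ge1$, put $\varphi_j=\varphi(\cdot/\rho_j)$, $c_j=\kappa(\rho_je_1/2)$, and $R_j=(\kappa-c_j)\varphi_j$ on $B_2$. Define $\kappa_0=\kappa-R_1$ and
\[
\kappa_j=R_j-R_{j+1}=(\kappa-c_j)(\varphi_j-\varphi_{j+1})+(c_{j+1}-c_j)\varphi_{j+1}.
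\]
Then $\kappa=\sum_{j\ge0}\kappa_j$ away from the origin. By (A1), the oscillation of $\kappa$ on the connected annulus $\rho_j/4\le|z|\le\rho_j$ is at most $C\rho_j^{a+1-d}$. Therefore $\kappa_0\in C^r(\T^d)$ with $|\nabla^r\kappa_0|\le C$, and for $j\ge1$,
\begin{equation}\label{eq:pieces}
\kappa_j\in C_c^r(B_{\rho_j}(0)),\qquad|\nabla^i\kappa_j|\le C\rho_j^{a+1-d-i}\quad(0\le i\le r).
\end{equation}

\emph{Allocation of modes.} Let $0<h\le\frac12$ and $0<\mu\le r-a$, and put
\[
u_j=(\rho_j/h)^{(a+\mu)/r}.
\]
For $\rho_j\ge h$, let $T_j$ and $T_j^v$ be given by Lemma~\ref{lem:scale} with $u=u_j$. For $\rho_j<h$, let them be zero. Set $T=\sum_jT_j$ and $T^v=\sum_jT_j^v$. By the lemma, by \eqref{eq:pieces}, and by the choice of $v(x)$, both the ungated and the gated layer satisfy
\[
|E(z)|\le C\sum_{j\ge0}\rho_j^{a+1-d}\min\{1,u_j^{-r}\}(1+|z|/\rho_j)^{-Q},\qquad z\in(x-\Gamma)\setminus\{0\}.
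\]
Insert this in \eqref{eq:reduce} and use \eqref{eq:weight}. Since $0<\mu<r+1$, we have
\[
\sum_j\rho_j^{-\mu}\min\{1,(\rho_j/\epsilon)^{r+1}\}\le C\epsilon^{-\mu}.
\]
We obtain
\begin{equation}\label{eq:error}
\calE\le C\Bigl(h^{2+a}+h^{a+\mu}\sum_{\rho_j\ge h}\rho_j^{2-\mu}+h^{a+\mu}\epsilon^{-\mu}\Bigr).
\end{equation}
Because $(a+\mu)d/r=d-1+(\mu-\nu)d/r$, the total number of modes of the gated layer is at most
\begin{equation}\label{eq:count}
C\sum_{\rho_j\ge h}(j+1)\rho_j^{1-d}u_j^d=Ch^{1-d}\sum_{\rho_j\ge h}(j+1)(\rho_j/h)^{(\mu-\nu)d/r}.
\end{equation}

\paragraph{Proof of \textnormal{(P1)}.} Take $\mu=r-a$ and $h=1/p$. The frequencies of $T_j$ satisfy $|k|\le u_j/\rho_j=p$. Summing the geometric series in \eqref{eq:error} gives the claim.

\paragraph{Proof of \textnormal{(P2)}.} Since $\epsilon\le1$ and $\nu<r-a$, we may decrease $\mu$ so that $\nu<\mu<\min\{2,r-a\}$. Then \eqref{eq:count} is at most $Ch^{-(a+\mu)d/r}$, and \eqref{eq:error} is at most $Ch^{a+\mu}\epsilon^{-\mu}$. Choose $h$ so that the first quantity equals $K$.

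\paragraph{Proof of \textnormal{(P3)}.} Take $\mu=2/(1-\gamma)$, so that $2<\mu<\nu$. Then \eqref{eq:count} is at most $Ch^{1-d}\log(1/h)$. This is at most $K$ for $h=C'(\log K/K)^{1/(d-1)}$ with $C'$ large. By \eqref{eq:error},
\[
\calE\le C\bigl(h^{2+a}+h^a(h/\epsilon)^\mu\bigr).
\]
For $\epsilon\ge(h/C')^\gamma$ we have $(h/\epsilon)^\mu\le Ch^2$, which completes the proof.
\end{proof}

\begin{lemma}[One scale]\label{lem:scale}
Let $j\ge0$, $u\ge1$, and $v\in V$. There is a trigonometric polynomial $T_j$ with frequencies $|k|\le u/\rho_j$ such that
\begin{equation}\label{eq:scale}
|\kappa_j(z)-T_j(z)|\le C\rho_j^{a+1-d}u^{-r}(1+|z|/\rho_j)^{-Q},\qquad z\in B_2.
\end{equation}
There is also a trigonometric polynomial $T_j^v$ with at most $C(j+1)\rho_j^{1-d}u^d$ frequencies that satisfies the same bound on $B_2\setminus\calC_v$.
\end{lemma}

\begin{proof}
For $j=0$, let $T_0=T_0^v$ be the convolution of $\kappa_0$ with the function whose Fourier transform is $\varphi(\xi/u)$. That function has integral one, and its higher moments vanish. Taylor's formula gives the error $Cu^{-r}$.

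Let $j\ge1$ and $\rho=\rho_j$. Write $\kappa_j=\sum_{i\ge0}g_i$ on $\R^d$, where
\[
\widehat g_0=\varphi(\rho\xi)\,\widehat\kappa_j,\qquad\widehat g_i=\bigl[\varphi(2^{-i}\rho\xi)-\varphi(2^{1-i}\rho\xi)\bigr]\widehat\kappa_j\quad(i\ge1).
\]
Then $\widehat g_i$ is supported in $|\xi|\le2^i/\rho$, and
\begin{equation}\label{eq:atom}
|g_i(z)|\le C\rho^{a+1-d}\,2^{-ir}(1+|z|/\rho)^{-3Q}.
\end{equation}
To check this, use \eqref{eq:pieces} to rescale to $\rho=1$. The case $i=0$ is immediate. For $i\ge1$ we have $g_i=\kappa_j*2^{id}\Psi(2^i\cdot)$, where $\Psi$ is a Schwartz function all of whose moments vanish. Taylor's formula gives $|g_i|\le C2^{-ir}$. For $|z|\ge2$, the decay of $\Psi$ gives $|g_i(z)|\le C2^{id}(2^i|z|)^{-3Q}$.

The periodization $g_i^{\per}=\sum_{n\in\Z^d}g_i(\cdot+n)$ also satisfies \eqref{eq:atom} on $B_2$, because $|z+n|\ge|n|/2$ there. By Poisson summation it is a trigonometric polynomial with frequencies $|k|\le2^i/\rho$. Hence $T_j=\sum_{2^i\le u}g_i^{\per}$ satisfies \eqref{eq:scale}.

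To obtain $T_j^v$, replace each $g_i^{\per}$ in this sum using Lemma~\ref{lem:alias}, with $\lambda=2^i/\rho$ and $A=2^{-i}u$. Off $\calC_v$, the additional error is at most
\[
C\rho^{a+1-d}(1+|z|/\rho)^{-Q}\sum_{2^i\le u}2^{-ir}(2^i/u)^Q,
\]
and the last sum is at most $Cu^{-r}$ since $Q>r$. The number of frequencies is at most
\[
C(j+1)\rho^{1-d}u\sum_{2^i\le u}2^{i(d-1)}\le C(j+1)\rho^{1-d}u^d.\qedhere
\]
\end{proof}

\begin{lemma}[Aliasing into a cone]\label{lem:alias}
Let $0<\rho\le\frac12$, $\lambda\ge1/\rho$, $A\ge1$, and $v\in V$. Let $g$ be a real Schwartz function with $|g(z)|\le(1+|z|/\rho)^{-3Q}$ and with $\widehat g$ supported in $|\xi|\le\lambda$. There is a trigonometric polynomial $S$ with at most $CA\rho\lambda^d\log(1/\rho)$ frequencies such that
\[
|g^{\per}(z)-S(z)|\le CA^{-Q}(1+|z|/\rho)^{-Q},\qquad z\in B_2\setminus\calC_v.
\]
\end{lemma}

\begin{proof}
If $A\rho\ge\frac12$, take $S=g^{\per}$. Assume that $A\rho<\frac12$. Then $\rho^{2Q}\le CA^{-Q}(1+|z|/\rho)^{-Q}$ on $B_2$, so errors of size $O(\rho^{2Q})$ are acceptable. Write $\|\cdot\|$ for the distance to the integer lattice. As in the previous proof,
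\begin{equation}\label{eq:gper}
|g^{\per}(z)|\le C(1+\|z\|/\rho)^{-3Q}.
\end{equation}

\emph{Construction.} Since $v$ is primitive, we can fix $w\in\Z^d$ with $w\cdot v=1$. Put $\delta=\tau/(6|v|)$. On $\T$, let $\chi$ be the convolution of the indicator of $[-\frac{3\delta}2,\frac{3\delta}2]$ with the probability density proportional to $\cos^{2n}(\pi t)$. This density is at most $(2n+1)\cos^{2n}(\pi t)$. Hence, for some $n\le C\log(1/\rho)$, the polynomial $\chi$ has degree at most $n$ and satisfies
\[
0\le\chi\le1,\qquad 1-\chi(t)\le\rho^{3Q}\ \text{ if }\|t\|\le\delta,\qquad\chi(t)\le\rho^{3Q}\ \text{ if }\|t\|\ge2\delta.
\]
Let $m=\lfloor1/(A\rho)\rfloor$ and $I=m^{-1}\Z\cap(-\frac12,\frac12]$. Define
\[
S(z)=\chi(w\cdot z)\sum_{t\in I}g^{\per}(z-tv).
\]

\emph{Number of frequencies.} The sum over $t$ contains only frequencies with $|k|\le\lambda$ and $k\cdot v\in m\Z$. Since $\lambda\ge m$, these lie on at most $C\lambda/m$ hyperplanes, and each hyperplane contains at most $(2\lambda+1)^{d-1}$ of them. Their number is therefore at most $C\lambda^d/m\le CA\rho\lambda^d$. Multiplication by $\chi(w\cdot z)$ increases it by a factor of at most $2n+1$.

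\emph{Error.} Let $z\in B_2\setminus\calC_v$. We have
\[
S(z)-g^{\per}(z)=\bigl(\chi(w\cdot z)-1\bigr)g^{\per}(z)+\sum_{t\in I\setminus\{0\}}\chi(w\cdot z)\,g^{\per}(z-tv).
\]
The first term is $O(\rho^{3Q})$. This follows from the bound on $1-\chi$ if $|z|\le\delta/|w|$, and from \eqref{eq:gper} otherwise. For the remaining terms we distinguish three cases.
\begin{enumerate}
\item Suppose $|t|\ge3\delta$. If $\|w\cdot z\|\ge2\delta$, then $\chi(w\cdot z)\le\rho^{3Q}$. Otherwise $|w|\,\|z-tv\|\ge\|w\cdot z-t\|\ge\delta$, and \eqref{eq:gper} applies. In both cases the term is $O(\rho^{3Q})$.
\item Suppose $|t|<3\delta$ and $|z|\ge\tau$. Then $|tv|\le\tau/2$, so $\|z-tv\|\ge\tau/2$. The term is again $O(\rho^{3Q})$.
\item Suppose $|t|<3\delta$ and $|z|<\tau$. Then $\|z-tv\|=|z-tv|$. Since $z\notin\calC_v$, this is at least $\theta|z|$. It is also at least $|t|-|z|$, so $\|z-tv\|\ge c(|z|+|t|)$.
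\end{enumerate}
There are at most $m\le1/\rho$ terms, so the first two cases contribute $O(\rho^{3Q-1})$. In the third case, $t=l/m$ with $l\ne0$, and $|t|\ge|l|A\rho$. These terms contribute at most
\[
C\sum_{l\ne0}\bigl(1+|z|/\rho+|l|A\bigr)^{-3Q}\le CA^{-Q}(1+|z|/\rho)^{-Q}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Every test input below is the restriction of a smooth function on $\T^d$, with $Df$ its gradient, so that $\|f\|\le C\|f\|_{C^2}$. Its value and gradient vanish at the test point, so $M_0$ and $M_1$ play no role. We write $z=(z',z_d)$, and $E=\kappa-T$, where $T$ is the polynomial used at the test point. The proof relies on Lemmas~\ref{lem:wrinkle} and~\ref{lem:rank}, which follow it.

\begin{proof}
We first derive two bounds for ungated layers. Let $\ell=1/(8\sqrt d)$ and let $x$ be the center of $B$. For each unit vector $e$, take a cube of side $\ell$ that has a face centered at $x$ and normal to $e$. Apply Lemma~\ref{lem:wrinkle} to this face with a small disk about $x$ removed, and let the disk shrink. This gives
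\[
\int_{e^\perp\cap B_{\ell/2}(0)}|z|^2|E|\dd S\le C\calE.
\]
The average over $e$ of surface measure on $e^\perp$ is a constant multiple of $|z|^{-1}\mathrm dz$. Hence
\begin{equation}\label{eq:near}
\int_{|z|\le\ell/2}|z|\,|E(z)|\dd z\le C\calE.
\end{equation}
Now suppose that $\kappa$ vanishes near the origin, and let $x$ be a vertex of $B$. Take the box in $B$ with vertex $x$, with side $t\in[\frac1{16d},\frac12)$ in the $i$th direction, and with all other sides $\frac12$. Apply Lemma~\ref{lem:wrinkle} to its face normal to $e_i$ that does not contain $x$. Integrate in $t$, and sum over $i$ and the vertices. This covers all $z\in B_2$ with $|z|\ge\ell/2$, up to a null set. Together with \eqref{eq:near}, we get
\begin{equation}\label{eq:global}
\int_{B_2}|z|\,|E(z)|\dd z\le C\calE.
\end{equation}

\paragraph{Proof of \textnormal{(L1)}.} Apply Lemma~\ref{lem:rank} with $n=d-1$, $b=a$, and $H=G(\cdot,0)$ or $H=\partial_1G(\cdot,0)$. Let $X$ be a small cube inside the face $\{y_d=0\}$ of $B$. For $F\in C_c^\infty(X)$, consider the input $f(y)=K^{-2/(d-1)}F(y')\varphi(4y_de_d)$. The rank-$K$ operator annihilates $f$ if $K$ linear functionals of $F$ vanish. For the $F$ given by the lemma, $\|f\|\le C$, $\widehat\calK f(x_*)=0$, and $|\calK f(x_*)|\ge cK^{-(2+a)/(d-1)}$.

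\paragraph{Proof of \textnormal{(L2)}.} We use Tur\'an's lemma in the following form \cite{Nazarov}. There is an absolute constant $C_0>1$ such that every one-variable trigonometric polynomial $S$ with at most $m$ frequencies satisfies
\begin{equation}\label{eq:turan}
|S(0)|\le C_0^{\,m}\sup_{1/4\le t\le1/2}|S(t)|.
\end{equation}
Take $x=0$ and the slabs $\Omega=\{-t<y_d<0\}$ with $\frac14\le t\le\frac12$. They agree in $B_{1/8}(0)$, so they share one polynomial $T$. Lemma~\ref{lem:wrinkle}, applied to the face $\{y_d=-t\}$, gives
\begin{equation}\label{eq:slab}
\int_{\T^{d-1}}|E(z',t)|\dd z'\le C\calE,\qquad\tfrac14\le t\le\tfrac12.
\end{equation}
Suppose that $\calE\le c_0P^{-2-a}$, where $P$ is large and $c_0$ is a small constant chosen below. For $k\in\Z^{d-1}\cap[P,2P]^{d-1}$, put $\alpha=2\pi k\cdot z'$ and
\[
f_k(z')=\begin{cases}\cos\alpha-\cos2\alpha,&a=1,\\ 2\sin\alpha-\sin2\alpha,&a=0,\end{cases}\qquad S_k(t)=\int_{\T^{d-1}}T(z',t)f_k(z')\dd z'.
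\]
Away from $\xi=0$, the Fourier transform of $G(\cdot,0)$ on $\R^{d-1}$ is $1/(4\pi|\xi|)$. So, up to rapidly decaying terms, the Fourier coefficients of $\kappa(\cdot,0)$ are $1/(4\pi|k|)$ if $a=1$ and $ik_1/(2|k|)$ if $a=0$. In both cases, for large $P$,
\[
\Bigl|\int\kappa(z',0)f_k(z')\dd z'\Bigr|\ge c_1P^{-a}.
\]
The input $f_k(-y')$ has norm at most $CP^2$ and vanishes to second order at $0$. Testing with it, and using \eqref{eq:slab} on the second face, gives $|\int E(z',0)f_k\dd z'|\le CP^2\calE$. For small $c_0$ we conclude that $|S_k(0)|\ge\frac12c_1P^{-a}$.

For $\frac14\le t\le\frac12$, the smoothness of $\kappa(\cdot,t)$ and \eqref{eq:slab} give
\[
|S_k(t)|\le C(P^{-3}+\calE)\le CP^{-2-a}.
\]
Let $m_k$ be the number of frequencies of $T$ whose first $d-1$ coordinates lie in $\{\pm k,\pm2k\}$. Then $S_k$ has at most $m_k$ frequencies, and \eqref{eq:turan} yields $m_k\ge c\log P$. Since $\sum_km_k\le4K$, we get $K\ge cP^{d-1}\log P$. This fails for $P=C'(K/\log K)^{1/(d-1)}$ with $C'$ large. For that $P$ we therefore have $\calE>c_0P^{-2-a}$.

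\paragraph{Proof of \textnormal{(L3)}.} Apply Lemma~\ref{lem:rank} with $n=d$, $b=2+a$, and $H=z_1G$ or $H=z_1\partial_1G$. Choose the cube $X$ so small that $X-X\subset B_{\ell/2}(0)$ and $H=z_1\kappa$ on $X-X$. As functionals, take the real and imaginary parts of $\int Fe^{-2\pi ik\cdot y}\dd y$ and $\int y_1Fe^{-2\pi ik\cdot y}\dd y$, for each frequency $k$ of $T$. There are at most $4K$ of them, and their vanishing implies $(z_1T)*F=0$. By \eqref{eq:near},
\[
cK^{-(2+a)/d}\le|(H*F)(x_*)|=|((z_1E)*F)(x_*)|\le C\calE.
\]

\paragraph{Proof of \textnormal{(L4)}.} Let $X=[\frac14,\frac12]^d$ and $x=(\frac12,\dots,\frac12)$. The boxes $x-[0,\frac12]^{d-1}\times[0,t]$ with $\frac14\le t<\frac12$ agree in $B_{1/8}(x)$, so they share one polynomial $T$. For a kernel supported in $X$, Lemma~\ref{lem:wrinkle} and integration in $t$ give $\int_X|E|\dd z\le C\calE$.

Let $A$ be a large constant. Put $m=\lceil(AK)^{1/d}\rceil$, $n=4m$, and $J=\{m,\dots,2m-1\}^d$, so that $AK\le|J|\le2^dAK$. Fix a nonzero $\phi\ge0$ in $C_c^\infty((0,1)^d)$. For signs $s\in\{\pm1\}^J$, define
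\[
\kappa(z)=c_2n^{-r}\sum_{j\in J}s_j\phi(nz-j).
\]
For small $c_2$, this kernel satisfies (A1) with $C_\kappa=1$.

For any $z$ and any $T$ with at most $K$ frequencies, consider the vector $(T(z+j/n))_{j\in J}$. It lies in a real subspace of dimension at most $2K$ that is determined by the frequencies modulo $n$. At most $\binom{n^d}{K}\le(e8^dA)^K$ subspaces are needed. Give each entry the sign $+1$ if it is positive and $-1$ otherwise. The sign patterns of one subspace have VC dimension at most $2K$. By the Sauer--Shelah lemma \cite{Sauer}, there are at most $(e|J|/2K)^{2K}$ of them. The total number of patterns is thus at most $(CA)^{3K}$.

By Hoeffding's inequality, a uniformly random $s$ agrees with a given pattern in more than $\frac34|J|$ places with probability at most $e^{-|J|/8}\le e^{-AK/8}$. For large $A$, some $s$ therefore differs from every pattern in at least $|J|/4$ places. Fix this $s$. For every $T$ and every $z\in[0,1/n]^d$,
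\[
\sum_{j\in J}|E(z+j/n)|\ge\tfrac14|J|\,c_2n^{-r}\phi(nz).
\]
Integrating in $z$ gives $\int_X|E|\dd z\ge cn^{-r}\ge c'K^{-r/d}$.

\paragraph{Proof of \textnormal{(L5)}.} On $B_2$, define
\[
\kappa(z)=c_3p^{-2}\bigl(1-\varphi(pz/2)\bigr)\varphi(4z)\,|z|^{-d-1}\cos(4\pi pz_1).
\]
It is supported in $1/p\le|z|\le\frac14$. There $|\nabla^j\kappa|\le Cc_3(p|z|)^{j-2}|z|^{1-d-j}$ for $j\le2$, so (A1) holds with $C_\kappa=1$ for small $c_3$. Put
\[
W(z)=\sum_{i=1}^d\sum_{l=1}^{p-1}\frac{\sin^2(\pi lz_i)}{l^2},\qquad\psi(z)=W(z)\cos(4\pi pz_1).
\]
Splitting the inner sum at $l=1/|z|$ shows that $0\le W\le C|z|$. The terms with $l\le1/(2|z|)$ show that $W\ge c|z|$ for $2/p\le|z|\le\frac18$. Every frequency of $\psi$ has $|k_1|>p$, so $\int_{B_2}T\psi=0$. Since $\kappa\psi\ge0$, the bound \eqref{eq:global} gives
\[
C\calE\ge\int_{B_2}E\psi=\int_{B_2}\kappa\psi\ge cp^{-2}\int_{2/p\le|z|\le1/8}\frac{\cos^2(4\pi pz_1)}{|z|^d}\dd z\ge c'p^{-2}\log p.\qedhere
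\]
\end{proof}

\begin{lemma}[Wrinkled faces]\label{lem:wrinkle}
Let $\Gamma$ bound a box in $B$ with sides at least $\frac1{16d}$, or a periodic slab of thickness in $[\frac14,\frac12]$. Let $x\in\Gamma$ be a point at which $\calK1(x)$ exists. Let $U$ be a relatively open subset of the interior of a face, at positive distance from $x$. Suppose that the layer is ungated or that $\dist(x,U)\ge\frac14$. Then
\[
\int_U|x-y|^2|E(x-y)|\dd S_y\le C\calE,
\]
where $C$ depends only on $d$. If $\overline U$ lies in a face of a box that is not part of $\partial B$, only geometries in $B$ are used.
\end{lemma}

\begin{proof}
Take $f(y)=\sum_i\sin^2(\pi(y_i-x_i))$. Then $\|f\|\le C$ and $f(y)\ge4|x-y|^2$. Let $O$ be the subset of $U$ on which $E(x-y)>0$. On the hyperplane of the face, let $g_n$ be the distance to the union of the complement of $O$ and a grid of points with spacing $1/n$. This function is $1$-Lipschitz, vanishes outside $O$, and tends to zero uniformly. Moreover, $|\nabla g_n|=1$ almost everywhere in $O$. Let $\Gamma_n$ be obtained by pushing the face outward by $g_n$.

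For large $n$, the domain bounded by $\Gamma_n$ is locally an intersection of at most $d$ half-spaces with orthogonal normals, one of which may be replaced by the subgraph of a $1$-Lipschitz function. Such an intersection is invariant under translations by an open cone whose aperture depends only on $d$. So $\Gamma_n$ satisfies (A2) with constants depending only on $d$.

By hypothesis, the layer uses the same $T$ at $x$ for $\Gamma$ and $\Gamma_n$. The area element of $\Gamma_n$ over $O$ is $\sqrt2\dd S$. By continuity of $E$ away from the origin,
\[
\int_{\Gamma_n}E(x-y)f(y)\dd S_y-\int_\Gamma E(x-y)f(y)\dd S_y\longrightarrow(\sqrt2-1)\int_OE(x-y)f(y)\dd S_y.
\]
Both integrals on the left are errors of the layer, so they are bounded by $C\calE$. The same argument applies to the set on which $E(x-y)<0$.
\end{proof}

\begin{lemma}[Inputs invisible to $K$ functionals]\label{lem:rank}
Let $n\ge1$, $b<4$, and $H\in C^\infty(\R^n\setminus\{0\})$. Suppose that $\partial_1^4H$ is homogeneous of degree $b-n-4$ and not identically zero. Let $X\subset\R^n$ be an open cube. For any $K$ real linear functionals on $C_c^\infty(X)$, there are a function $F\in C_c^\infty(X)$ annihilated by all of them and a point $x_*\in X\setminus\operatorname{supp}F$ such that
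\[
\|\nabla^iF\|_\infty\le CK^{i/n}\quad(i=0,1,2),\qquad|(H*F)(x_*)|\ge cK^{-b/n}.
\]
\end{lemma}

The four functions $H$ used above satisfy these hypotheses. The homogeneity is clear, and $\partial_1^4H\not\equiv0$ because none of them is polynomial in $z_1$.

\begin{proof}
Choose $\phi\in C_c^\infty(B_1(0)\setminus\{0\})$ such that $Y=(\partial_1^4H)*\phi$ satisfies $Y(0)=1$. For $|z|\ge2$ we have $|Y(z)|\le C|z|^{b-n-4}$. Since $b<4$, we can fix $A\ge3$ with
\[
\sum_{j\in\Z^n\setminus\{0\}}|Y(Aj)|\le\tfrac12.
\]
For some $h\asymp K^{-1/n}$, there are $K+1$ points $x_i$ on a grid of spacing $Ah$ with $B_h(x_i)\subset X$. Put
\[
F=\sum_is_i\,(\partial_1^4\phi)\bigl((\cdot-x_i)/h\bigr).
\]
The $K$ linear conditions have a nonzero solution $s$, which we normalize by $\max_i|s_i|=|s_{i_*}|=1$. Let $x_*=x_{i_*}$. The bumps have disjoint supports that avoid $x_*$, which gives the bounds on $F$. Integration by parts and homogeneity give
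\[
|(H*F)(x_*)|=h^b\Bigl|\sum_is_i\,Y\bigl((x_*-x_i)/h\bigr)\Bigr|\ge\tfrac12h^b.\qedhere
\]
\end{proof}

\end{document}
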